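# Equivalences and Universal Limits for Trained Inducing Points in Sparse Variational Gaussian Processes and the Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inducing points of a Sparse Variational Gaussian Process (SVGP) are usually trained by maximizing the Evidence Lower Bound (ELBO), whereas Nyström theory samples them by ridge leverage scores. Known equivalences between the two methods take the points as given. We determine what training achieves, for Matérn kernels of every smoothness $\nu$ in every dimension $d$. Let $D$ be the effective dimension, and let the number $m$ of inducing points be at least of order $D$ and of smaller order than the sample size. We prove that the smallest Kullback–Leibler divergence to the exact posterior is asymptotic to $D\,\Psi(m/D)$, where $\Psi$ is a convex function depending only on $\nu$ and $d$. For $m\gg D$ we prove three further results. Maximizing the ELBO is asymptotically equivalent to minimizing the Nyström objective. The trained points are asymptotically distributed according to the ridge leverage scores. Training improves by a constant factor on every choice that ignores the outputs, and this gain comes from fitting the noise.

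## 1 Introduction

Gaussian process (GP) regression and kernel ridge regression (KRR) are made scalable by the same device: the $n$ training inputs are summarized by $m\ll n$ inducing points. For GPs this gives the Sparse Variational Gaussian Process (SVGP) of Titsias (2009), and for KRR the Nyström method (Williams and Seeger, 2001). Wild, Kanagawa and Sejdinovic (2021) explained how the two are related once the inducing points are given. The SVGP mean is the Nyström KRR estimator, and the Kullback–Leibler (KL) divergence from the SVGP to the exact posterior contains the excess risk of that estimator. They left open whether Nyström theory can yield sharper results on the KL divergence.

The two approaches differ, however, in how the points are chosen. Nyström theory samples them from the inputs, preferably by ridge leverage scores, and measures their number against the effective dimension (Bach, 2013; El Alaoui and Mahoney, 2015; Rudi et al., 2015). In the SVGP they are *trained*: they are moved to maximize the Evidence Lower Bound (ELBO), and so they depend on the outputs.

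Much less is known about trained points. Burt et al. (2020) show that the expected KL divergence is comparable to the trace error of the Nyström approximation, but only for points chosen without the outputs. For Matérn kernels, their necessary and sufficient numbers of points are different powers of $n$. Recent work treats pivot rules based on the ELBO (Schaub and Zaspel, 2026) and minimal budgets on fixed observation sets (arXiv:2612.24419). To our knowledge, neither the exact asymptotic value of the trained objective nor the location of the trained points has been determined.

This work addresses both questions for Matérn kernels of arbitrary smoothness $\nu$ on $\mathbb R^d$. We first show that the optimal KL divergence, divided by the effective dimension $D_n$, is asymptotically a universal function of $m/D_n$ (Section 3). The input density, the domain, the kernel scales and the noise level enter only through $D_n$. When $\nu>d/2$, this gives the number of trained points needed for a prescribed KL divergence up to a factor $1+o(1)$.

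We then extend the equivalence between the two methods to the choice of the points. Maximizing the ELBO and minimizing the Nyström objective have the same asymptotic value exactly when $m\gg D_n$ (Section 4.1). In that regime the trained points have the same limiting distribution as points sampled by ridge leverage scores (Section 4.2). They nevertheless beat every output-independent choice by a constant factor, even if the regression function is zero (Section 4.3).

Sharp constants and limiting point densities are classical when the objective is deterministic. Examples are quantization (Zador, 1982; Graf and Luschgy, 2000), sampling designs on an interval (Sacks and Ylvisaker, 1966; Ritter, 2000), and the placement of supports under a fixed load (Buttazzo et al., 2006). The last is closest to our problem, which turns out to be one of placing supports under a random load *after* the load has been observed. For the related problem of fitting free-knot splines to a sample path, Creutzig et al. (2007) found the order of the error. From these works, and from stochastic homogenization (Dal Maso and Modica, 1986), we borrow the idea of cutting space into large cells. The difficulty here is to do so for a nonlocal random objective, uniformly over all configurations of points.

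Section 2 describes the setting, and Sections 3 and 4 state the results. Section 5 presents the limit theorem from which they follow, and Section 6 concludes. The appendices contain the proofs.

### 1.1 Notation

We write $k_{XZ}$ for the matrix $(k(x,z))_{x\in X,z\in Z}$, $f_X$ for the vector of values of $f$ on $X$, and $\mathcal H_k$ for the reproducing kernel Hilbert space (RKHS) of $k$. For a set, $|\cdot|$ is its cardinality if it is finite and its volume otherwise. With $\mathcal F$ the Fourier transform, the Sobolev seminorm is $|u|_s^2=(2\pi)^{-d}\int|\xi|^{2s}|\mathcal Fu(\xi)|^2d\xi$.

We identify a quadratic form on a Hilbert space with its operator. The trace of its restriction to a closed subspace $V$ is $\operatorname{tr}_V$, and $\|b\|_V$ is the norm of a linear functional $b$ on $V$. Positive constants $c,C$ may change from line to line. Random quantities converge in probability as $n\to\infty$.

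## 2 Sparse Approximations with Matérn Kernels

This section fixes the model and recalls the quantities used by the two approaches.

### 2.1 Regression Setting

Let $\nu>0$, $s=\nu+d/2$ and $\gamma=d/(2\nu+d)$. The Matérn kernel with parameters $\tau,\kappa>0$ is
$$
k(x,x')=(2\pi)^{-d}\int e^{i\xi^\top(x-x')}\,\tau^2(\kappa^2+|\xi|^2)^{-s}\,d\xi .
$$
The inputs $X=(x_1,\dots,x_n)$ are i.i.d. with density $p$. We assume that $p$ is continuous and positive on a compact set $\Omega$ whose boundary has volume zero, and that $p$ vanishes elsewhere. Except in Proposition 6, the outputs follow the GP model with a fixed noise variance $\sigma^2>0$:
$$
y\mid X\sim N(0,k_{XX}+\sigma^2I).\tag{1}
$$

### 2.2 Nyström and SVGP Approximations

Let $Z\subset\mathbb R^d$ be any finite set, and put $q_{XX}=k_{XZ}k_{ZZ}^{-1}k_{ZX}$. With $\lambda=\sigma^2/n$, the KRR objective is
$$
R_n(f)=\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H_k}^2 .
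$$
Its minimizer over $\mathcal H_k$ is $\hat f$. Its minimizer over $\operatorname{span}\{k(\cdot,z):z\in Z\}$ is the Nyström estimator $\bar f_Z$.

After optimizing the variational mean and covariance, the ELBO is
$$
\mathcal L(Z)=\log N(y\mid0,q_{XX}+\sigma^2I)-\frac{\operatorname{tr}(k_{XX}-q_{XX})}{2\sigma^2}.
$$
The KL divergence from the SVGP to the exact posterior is $\mathrm{KL}(Z)=\log N(y\mid 0,k_{XX}+\sigma^2I)-\mathcal L(Z)$ (Titsias, 2009; Matthews et al., 2016). Following Wild et al. (2021, Section 5), we split it as $\mathrm{KL}=\mathcal N+\mathcal C$, where
$$
\begin{aligned}
2\mathcal N(Z)&=y^\top\big[(q_{XX}+\sigma^2I)^{-1}-(k_{XX}+\sigma^2I)^{-1}\big]y=\frac n{\sigma^2}\big(R_n(\bar f_Z)-R_n(\hat f)\big),\\
2\mathcal C(Z)&=\frac{\operatorname{tr}(k_{XX}-q_{XX})}{\sigma^2}-\log\frac{\det(k_{XX}+\sigma^2I)}{\det(q_{XX}+\sigma^2I)} .
\end{aligned}\tag{2}
$$
Thus $\mathcal N$ is the scaled Nyström excess risk, and $\mathcal C$ does not involve $y$.

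All three quantities are nonnegative and do not increase when points are added. For $\mathrm{KL}$ and $\mathcal N$ this holds because the variational families and the subspaces are nested. For $\mathcal C$ it holds because $\mathcal C$ equals $\mathrm{KL}$ at $y=0$. If $Z$ does not depend on $y$, then Burt et al. (2020, Lemma 4) give
$$
\frac{\operatorname{tr}(k_{XX}-q_{XX})}{2\sigma^2}\le\mathbb E[\mathrm{KL}(Z)\mid X]\le\frac{\operatorname{tr}(k_{XX}-q_{XX})}{\sigma^2}.\tag{3}
$$

We study the optimal values
$$
\mathrm{KL}^*_m=\inf_{|Z|\le m}\mathrm{KL}(Z),\qquad \mathcal N_m^*=\inf_{|Z|\le m}\mathcal N(Z).
$$
They are measurable, being infima of continuous functions of the data, but they need not be attained. We therefore call random sets $Z_n$ with $|Z_n|\le m=m(n)$ *ELBO-trained* if $\mathrm{KL}(Z_n)/\mathrm{KL}_m^*\to1$, and *Nyström-trained* if $\mathcal N(Z_n)/\mathcal N_m^*\to1$.

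### 2.3 Effective Dimension and Ridge Leverage Scores

Let $c_*=(2\pi)^{-d}\int(1+|\xi|^{2s})^{-1}d\xi$ and $I_p=\int p^\gamma$. Define
$$
D_n=c_*I_p\,(n\tau^2/\sigma^2)^\gamma,\qquad \pi(dx)=I_p^{-1}p(x)^\gamma dx .\tag{4}
$$
To interpret these quantities, let $\Sigma=\int k(\cdot,x)\otimes k(\cdot,x)\,p(x)dx$. The effective dimension $\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ is asymptotic to $D_n$, by the eigenvalue asymptotics of Widom (1963). Inside $\Omega$, the ridge leverage score $\langle k(\cdot,x),(\Sigma+\lambda)^{-1}k(\cdot,x)\rangle$ is asymptotically proportional to $p(x)^{\gamma-1}$ (Pauwels et al., 2018; Chen and Yang, 2021). Hence $\pi$ is the input distribution reweighted by the limiting leverage scores. Our proofs use only the formulas (4).

## 3 Approximation Quality of Trained Inducing Points

Statistically optimal Nyström and variational estimators use about $D_n$ points, up to logarithmic factors (Rudi et al., 2015; Nieman et al., 2022). We consider all sublinear budgets from that size upwards:
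$$
\liminf_{n\to\infty}m/D_n>0,\qquad m/n\to0 .\tag{5}
$$
The following theorem determines both optimal values throughout this range. It is proved in Appendix B.2.

**Theorem 1.** *There are convex, strictly decreasing functions $\Psi,\Psi_0:(0,\infty)\to(0,\infty)$, depending only on $\nu$ and $d$, such that under (5)*
$$
\frac{\mathrm{KL}_m^*}{D_n\Psi(m/D_n)}\to1,\qquad\frac{\mathcal N_m^*}{D_n\Psi_0(m/D_n)}\to1 .
$$
*Moreover, $t^{2\nu/d}\Psi(t)$ and $t^{2\nu/d}\Psi_0(t)$ converge to the same constant $K_{\nu,d}\in(0,\infty)$ as $t\to\infty$.*

Theorem 1 answers the question of Wild et al. (2021) for Matérn kernels. The effective dimension, which is the central quantity of Nyström theory, determines the optimal KL divergence to first order. In particular, we can read off the required number of points.

**Corollary 2.** *Fix $\varepsilon>0$, and let $m_\varepsilon$ be the smallest $m$ with $\mathrm{KL}^*_m\le\varepsilon$. If $\nu>d/2$, then*
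$$
m_\varepsilon=(1+o_P(1))\,(K_{\nu,d}/\varepsilon)^{d/(2\nu)}\,D_n^{1+d/(2\nu)} .
$$
*If $\nu\le d/2$, then $\mathrm{KL}_m^*\to\infty$ for every $m=o(n)$.*

**Proof.** If $\nu>d/2$, the stated budget has order $n^{d/(2\nu)}=o(n)$. Apply Theorem 1 to $1\pm\delta$ times this budget and use monotonicity in $m$. If $\nu\le d/2$, monotonicity lets us assume $m/D_n\to\infty$. Then $\mathrm{KL}_m^*$ has order $nm^{-2\nu/d}\ge n/m$. ∎

## 4 Connections between the Trained SVGP and Nyström Approximations

We now turn from the optimal values to the points that attain them. Throughout this section, $m/n\to0$ and $m/D_n\to t\in(0,\infty]$.

### 4.1 Equivalence between the Training Objectives

Choosing $Z$ to minimize the KRR objective goes back to Smola and Bartlett (2001). The ELBO adds a log-determinant and a trace penalty to that objective. The next result says when this addition matters. It is proved in Appendix B.3.

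**Theorem 3.**

1. *We have $\mathcal N_m^*/\mathrm{KL}_m^*\to1$ if and only if $t=\infty$.*
2. *If $t=\infty$, every ELBO-trained sequence $Z_n$ is Nyström-trained, and $\mathcal C(Z_n)/\mathrm{KL}(Z_n)\to0$.*
3. *If $t=\infty$, there are deterministic sets $\Gamma_n$ of $o(m)$ points such that $\mathrm{KL}(Z_n\cup\Gamma_n)/\mathrm{KL}_m^*\to1$ for every Nyström-trained sequence $Z_n$.*

Thus, once $m\gg D_n$, the log-determinant cancels the trace penalty, and training the SVGP amounts to Nyström KRR with free landmarks. By Theorem 1, this regime contains every sublinear budget at which the KL divergence stays bounded.

### 4.2 Connection to Ridge Leverage Scores

We next describe where the trained points lie. Call $t<\infty$ *regular* if $\Psi$ is not affine on any neighbourhood of $t$. The proof of the following result is in Appendix B.4.

**Theorem 4.**

1. *Suppose that $t=\infty$ or that $t$ is regular. Then every ELBO-trained sequence satisfies*
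$$
\frac1m\sum_{z\in Z_n}g(z)\to\int g\,d\pi\qquad\text{for all bounded continuous }g.
$$
*The same holds for Nyström-trained sequences, with regularity defined through $\Psi_0$.*
2. *Suppose instead that the number of points is also trained, so that $Z_n$ maximizes $\mathcal L(Z)-\beta|Z|$ up to $o_P(D_n)$. For all but countably many $\beta>0$, the ratio $|Z_n|/D_n$ converges to a positive constant and the empirical distribution of $Z_n$ converges weakly to $\pi$.*

The ELBO therefore reproduces the distribution recommended by Nyström theory, although no leverage score is computed. Unless $p$ is uniform, neither uniform subsampling of the inputs nor a regular grid is asymptotically optimal in these regimes.

### 4.3 The Role of the Training Outputs

Theorem 4 might suggest that the outputs are irrelevant. They do affect the positions of the points on the scale of their spacing, and this changes the leading constant. The next two results are proved in Appendices B.5 and B.6.

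**Theorem 5.** *Let $t=\infty$. There is $c=c(\nu,d,p)>0$ such that, with probability tending to one,*
$$
c\le\frac{\mathrm{KL}_m^*}{\inf_{|Z|\le m}\operatorname{tr}(k_{XX}-q_{XX})/(2\sigma^2)}\le1-c .
$$

By (3), the denominator is a lower bound on the expected KL divergence of every rule that ignores $y$. Trained points go below this bound, but only by a constant factor.

**Proposition 6.** *Let $t=\infty$, and replace (1) by $y\mid X\sim N((f_0)_X,\sigma^2I)$ for a fixed $f_0\in\mathcal H_k$. Then the assertions of Theorems 1, 3, 4 and 5 for $t=\infty$ remain true, with the same $K_{\nu,d}$ and $\pi$.*

The limits are the same for every such $f_0$, including $f_0=0$. In this regime the gain from training is thus due to the noise alone, and the limiting distribution does not adapt to the regression function.

## 5 RKHS Interpretation of the Training Problem

This section rewrites the KL divergence in terms of the functions that vanish at the inducing points. It then states the limit theorem behind all of the above results. Since (2) is unchanged when $y$, $\sigma$ and $\tau$ are multiplied by a common factor, we set $\tau=1$ from now on.

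### 5.1 Functions Vanishing at the Inducing Points

Let $V_Z=\{u:u=0\text{ on }Z\}$, which is the orthogonal complement of the Nyström subspace in $\mathcal H_k$. Let $\Pi$ be the orthogonal projection onto $V_Z$. Put $A=\sigma^{-2}\sum_ik(\cdot,x_i)\otimes k(\cdot,x_i)$ and $\hat A=A(I+A)^{-1}$.

**Lemma 7.** *Given $X$, the estimator $\hat f$ is a centred Gaussian element of $\mathcal H_k$ with covariance $\hat A$. Moreover,*
$$
2\mathcal N(Z)=\sup_{u\in V_Z}\big\{2\langle\hat f,u\rangle-\|u\|^2+\langle u,\hat Au\rangle\big\},\qquad 2\mathcal C(Z)=\operatorname{tr}(\Pi A\Pi)+\log\det(I-\Pi\hat A\Pi).
$$

**Proof.** The first claim follows from (1) and $\hat f=k_{\cdot X}(k_{XX}+\sigma^2I)^{-1}y$. Next,
$$
\frac n{\sigma^2}\big(R_n(f)-R_n(\hat f)\big)=\langle f-\hat f,(I+A)(f-\hat f)\rangle .
$$
Minimizing over $f\in V_Z^\perp$ gives the Schur complement of $I+A$ on $V_Z$, evaluated at $\Pi\hat f$. The inverse of this Schur complement is the compression of $(I+A)^{-1}=I-\hat A$ to $V_Z$. This proves the formula for $\mathcal N$.

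With $P=I-\Pi$, it also gives $\det(I+PAP)/\det(I+A)=\det(I-\Pi\hat A\Pi)$. The nonzero eigenvalues of $A$, $PAP$ and $\Pi A\Pi$ are those of $k_{XX}/\sigma^2$, $q_{XX}/\sigma^2$ and $(k_{XX}-q_{XX})/\sigma^2$, respectively. This proves the formula for $\mathcal C$. ∎

### 5.2 A Limit Theorem for the Penalized Problem

We magnify space by a factor $1/h$, where $h$ will be the typical spacing of the inducing points. The map $u\mapsto h^{-\nu}u(h\,\cdot)$ is an isometry from $\mathcal H_k$ onto $H^s(\mathbb R^d)$ with the norm
$$
\|u\|_h^2=(2\pi)^{-d}\int(\kappa^2h^2+|\xi|^2)^s|\mathcal Fu(\xi)|^2d\xi .
$$
Put $\mu=(nh^d)^{-1}\sum_i\delta_{x_i/h}$ and $a_n=nh^{2s}/\sigma^2$. The operators $A$ and $\hat A$ become the quadratic forms $a_nT$ and $a_nS$, where
$$
T(u)=\int u^2d\mu,\qquad S(u)=\min_f\big\{T(u-f)+a_n^{-1}\|f\|_h^2\big\}\le T(u).\tag{6}
$$
The element $a_n^{-1/2}\hat f$ becomes a Gaussian linear functional $b$ with $\mathbb E[b(u)^2\mid X]=S(u)$.

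Let $\ell_a(x)=-a^{-1}\log(1-ax)$ and fix $\vartheta\in\{0,1\}$. For a closed subspace $V$, on which $S$ has eigenvalues $s_i(V)$, define
$$
\Phi(V)=\sup_{u\in V}\big\{2b(u)-\|u\|_h^2+a_nS(u)\big\}+\vartheta\Big(\operatorname{tr}_VT-\sum_i\ell_{a_n}(s_i(V))\Big).\tag{7}
$$
Lemma 7 says that
$$
\mathcal N(Z)+\vartheta\,\mathcal C(Z)=\tfrac12a_n\Phi(V_{Z/h}).\tag{8}
$$

It is convenient to treat $a_n$ as a free parameter, which amounts to letting $\sigma$ depend on $n$. We also allow $a_n=0$, with $S=T$ and $\ell_0(x)=x$. In that case $\Phi(V)=\|b\|_V^2$, and $b$ is a discretized white noise. In all cases $\Phi(V_Z)$ is nonnegative and does not increase when points are added.

The key step is to replace the constraint $|Z|\le m$ by a price for each point, which may vary in space.

**Theorem 8.** *There is a function $w:[0,\infty)\times(0,\infty)\to(0,\infty)$, depending only on $\nu$, $d$ and $\vartheta$, with the following property. Suppose that*
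$$
h\to0,\qquad nh^d\to\infty,\qquad a_n\to a<\infty,\qquad \frac{a_n\log n}{nh^d}\to0 .\tag{9}
$$
*Let $\beta:\mathbb R^d\to(0,\infty)$ be continuous almost everywhere and bounded away from $0$ and $\infty$. Then*
$$
J_n(\beta):=h^d\inf_Z\Big\{\Phi(V_{Z/h})+\sum_{z\in Z}\beta(z)\Big\}\to\int p(x)^\gamma\,w(a,\beta(x))\,dx .
$$
*The function $w(a,\cdot)$ is concave and nondecreasing, $w(\cdot,1)$ is bounded and continuous, and $w(0,\cdot)$ does not depend on $\vartheta$. Finally,*
$$
w(a,\beta)=\beta^{1-\gamma}w(a\beta,1).\tag{10}
$$

The proof, in Appendix B.1, adds a sparse grid to $Z$. Functions vanishing on this grid can be cut off smoothly at almost no cost, and cutting off preserves their zeros. Consequently $\Phi$ is almost a sum over large cells, *uniformly in $Z$*. This uniformity is what allows $Z$ to depend on $y$.

## 6 Conclusions

For Matérn kernels, the connection between the SVGP and the Nyström method extends to the training of the inducing points. The effective dimension determines the optimal KL divergence. Well above the effective dimension, the two training objectives agree and the ridge leverage scores determine the distribution of the points.

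Several questions remain open. Our results concern approximate global optimizers with fixed hyperparameters, and they do not say whether gradient ascent finds them. They do not cover $m\ll D_n$. We have no closed form for $\Psi$ or $K_{\nu,d}$. We also do not know whether $\Psi$ is strictly convex, which would make every $t$ regular in Theorem 4.

## Appendix A. Auxiliary Results

We use the rescaled coordinates of Section 5.2 unless stated otherwise. Cubes are parallel to the axes, and those of a tiling are half-open. Note that, as $h\to0$,
$$
0\le\|u\|_h^2-|u|_s^2\le o(1)\|u\|_{H^s}^2 .\tag{11}
$$

### A.1 Local Estimates

Let $\alpha=\min(\nu,1)/2$, and let $B$ be a cube of side $\rho$. We use the fractional Bramble–Hilbert lemma (Dupont and Scott, 1980) together with the Sobolev embedding. They show that every $u\in H^s$ is within $C_\rho|u|_{H^s(B)}$ of a polynomial of degree less than $s$, in the Hölder norm of $C^\alpha(B)$. Here $|\cdot|_{H^s(B)}$ is the Sobolev–Slobodeckij seminorm. It satisfies $\sum_B|u|^2_{H^s(B)}\le C|u|_s^2$ for disjoint cubes.

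Divide $B$ into $N_0^d$ congruent *subcubes*, and say that a set $Y$ *fills* $B$ if it meets each of them. By Markov's inequality for polynomials, we can fix $N_0=N_0(d,s)\ge3$ so that $\sup_B|q|\le2\sup_{Y\cap B}|q|$ whenever $Y$ fills $B$ and $\deg q<s$. Hence
$$
\|u\|_{C^\alpha(B)}\le C_\rho\Big(|u|_{H^s(B)}+\sup_{Y\cap B}|u|\Big)\qquad\text{if }Y\text{ fills }B.\tag{12}
$$
Suppose that every subcube of a unit cube $B$ has $\mu$-mass at least $c$. Choose in each subcube a point at which $u^2$ is at most its $\mu$-average there. Then (12) gives
$$
\|u\|_{C^\alpha(B)}^2\le C\Big(|u|^2_{H^s(B)}+\int_Bu^2d\mu\Big).\tag{13}
$$

Fix a smooth function $\psi$ that is supported in the open unit cube and equals $1$ on one subcube. Let $\psi_j$ be its integer translates. Comparison with the $H^{\lceil s\rceil}$ norm gives, for $\kappa h\le1$,
$$
\Big\|\sum_jc_j\psi_j\Big\|_h^2\le C\sum_jc_j^2 .\tag{14}
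$$
Finally, put $v_V(x)=\sup\{u(x)^2:u\in V,\ \|u\|_h\le1\}$, so that $\operatorname{tr}_VT=\int v_V\,d\mu$. Testing with a bump function of radius $r$ gives
$$
v_{V_Z}(x)\ge cr^{2\nu}\qquad\text{if }\operatorname{dist}(x,Z)\ge r\text{ and }\kappa hr\le1 .\tag{15}
$$

### A.2 Smooth Cutoffs

Fix $\zeta\in C_c^\infty(\mathbb R^d)$ with $0\le\zeta\le1$. Put $\zeta_h=\zeta(h\,\cdot)$ and $\|f\|_*^2=\|f\|_h^2+\|\zeta_hf\|_{L^2}^2$.

**Lemma 9.** *For every $\eta>0$ there is $\varepsilon>0$, depending only on $\eta$, $d$ and $s$, such that the following holds for all sufficiently small $h$. Let $\chi$ be smooth and supported in $\{\zeta_h=1\}$. Suppose that $|\chi|\le1$ and that all derivatives of $\chi$ of orders $1,\dots,\lfloor s\rfloor+1$ are bounded by $\varepsilon$. Then, for all $f,f'\in H^s$,*
$$
\|\chi f\|_h^2\le\|f\|_h^2+\eta\|f\|_*^2,\qquad|\langle\chi f,f'\rangle_h-\langle f,\chi f'\rangle_h|\le\eta\|f\|_*\|f'\|_* .
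$$

**Proof.** Write $s=l+r$ with $l=\lfloor s\rfloor$. If $r=0$, let $\mathcal Df=\nabla^lf$. Otherwise let
$$
\mathcal Df(x,x')=c\,\frac{\nabla^lf(x)-\nabla^lf(x')}{|x-x'|^{d/2+r}},
$$
with $c$ chosen so that $|f|_s=\|\mathcal Df\|_{L^2}$. Let $\chi\mathcal Df$ denote multiplication by $\chi(x)$. Then
$$
\|\mathcal D(\chi f)-\chi\mathcal Df\|_{L^2}^2\le C\|\nabla^l(\chi f)-\chi\nabla^lf\|_{H^r}^2+C\int|\nabla^lf(x')|^2\int\frac{|\chi(x)-\chi(x')|^2}{|x-x'|^{d+2r}}\,dx\,dx' ,
$$
where the last term is absent if $r=0$. We draw two conclusions.

(a) For $\chi$ as in the statement, $\|\mathcal D(\chi f)-\chi\mathcal Df\|_{L^2}\le\eta_\varepsilon\|f\|_{H^s}$, where $\eta_\varepsilon\to0$ as $\varepsilon\to0$. Indeed, the first term is at most $C\varepsilon^2\|f\|^2_{H^l}$ by the Leibniz rule, and the inner integral is at most $C\varepsilon^{2r}$.

(b) If $v_n\to0$ weakly in $H^s$, then $\|\mathcal D(\zeta v_n)-\zeta\mathcal Dv_n\|_{L^2}\to0$. The function in the first term has fixed compact support and tends to zero weakly in $H^{1+r}$, so Rellich's theorem applies. In the second term, the inner integral is bounded and vanishes at infinity, while $\nabla^lv_n$ is bounded in $L^2$ and tends to zero in $L^2_{\rm loc}$.

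Now take any sequence $h\to0$ with corresponding $\chi,f,f'$, where $\|f\|_*,\|f'\|_*\le1$. In the original coordinates, $f$ is bounded in $\mathcal H_k$ and $\|\zeta f\|_{L^2}\le h^s$. Along a subsequence, $f$ converges weakly to some $f_\infty$ with $\zeta f_\infty=0$. Put $v=f-f_\infty$, and define $v'$ from $f'$ in the same way. Then $\zeta f=\zeta v$ and $\|v\|^2\le\|f\|^2+o(1)$.

By (b), $\mathcal D(\zeta f)=\zeta\mathcal Dv+o(1)$. In rescaled coordinates this shows that $\|\zeta_hf\|_{H^s}\le C$ eventually, with $C$ independent of $\zeta$. Apply (a) to $\zeta_hf$ and return to the original coordinates. Since $\chi\zeta=\chi$, we obtain
$$
\|\mathcal D(\chi f)-\chi\mathcal Dv\|_{L^2}\le C\eta_\varepsilon+o(1).
$$
Thus $\chi f$ is bounded in $\mathcal H_k$, and it tends to zero in $L^2$. It therefore tends to zero weakly. Because $(\kappa^2+|\xi|^2)^s\sim|\xi|^{2s}$ at infinity, we also have $\langle\chi f,g\rangle=\langle\mathcal D(\chi f),\mathcal Dg\rangle+o(1)$ uniformly over bounded $g$.

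Consequently, up to errors $C\eta_\varepsilon+o(1)$,
$$
\|\chi f\|^2\approx\|\chi\mathcal Dv\|_{L^2}^2\le\|v\|^2,\qquad\langle\chi f,f'\rangle\approx\langle\chi f,v'\rangle\approx\langle\chi\mathcal Dv,\mathcal Dv'\rangle .
$$
The last expression is symmetric in $v$ and $v'$. Since the sequence was arbitrary, both claims follow. ∎

### A.3 Stability of the Objective

Formula (7) makes sense on any Hilbert space $V$, given a number $a\ge0$, a bounded functional $b$, and forms $0\le S\le T$ of finite trace with $aS\le(1-\delta)\|\cdot\|^2$. Put $\Theta=\operatorname{tr}T+\|b\|^2$.

**Lemma 10.** *With $C$ depending only on $\delta>0$, the following hold.*

1. *$|\Phi|\le C\Theta$.*
2. *Replacing the squared norm by another Hilbertian one within a factor $1\pm\eta$, where $\eta\le\delta/2$, changes $\Phi$ by at most $C\eta\Theta$.*
3. *If $(a',T',S',b')$ satisfies the same assumptions, then*
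$$
\begin{aligned}
|\Phi-\Phi'|\le{}&|\operatorname{tr}(T-T')|+|\operatorname{tr}(S-S')|+C(\Theta+\Theta')^{1/2}\|b-b'\|\\&+C(\Theta+\Theta')\big(\|aS-a'S'\|_{\rm op}+|a-a'|\,\|S\|_{\rm op}\big).
\end{aligned}
$$

**Proof.** The supremum in (7) equals $\langle b,(I-aS)^{-1}b\rangle$, and $0\le\ell_a'\le1/\delta$ on the relevant range. This gives part 1.

For part 2, the min–max principle shows that all eigenvalues of $S$ and $T$ change by factors $1+O(\eta)$. The form $\|\cdot\|^2-aS$ changes by a factor $1+O(\eta/\delta)$.

For part 3, the resolvent identity handles the supremum. For the remaining term, expand $\sum_i\ell_a(s_i)=\operatorname{tr}S+\sum_{j\ge1}\operatorname{tr}(S(aS)^j)/(j+1)$ and use
$$
\operatorname{tr}S(aS)^j-\operatorname{tr}S'(a'S')^j=\operatorname{tr}S\big[(aS)^j-(a'S')^j\big]+\operatorname{tr}(a'S-a'S')S'(a'S')^{j-1}.
$$
The right side is at most $(j+1)(1-\delta)^{j-1}(\Theta+\Theta')\big(\|aS-a'S'\|_{\rm op}+|a-a'|\|S\|_{\rm op}\big)$ in absolute value. Summing over $j$ completes the proof. ∎

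### A.4 Convergence in a Single Cell

Let $Q$ be a closed cube. Let $W$ be the space of $u\in H^s$ that are supported in $Q$ and vanish on $L\mathbb Z^d$, with norm $|\cdot|_s$. By (12), this norm is equivalent to the $H^s$ norm on $W$, with constants depending on $L$ but not on $Q$. For $p_*>0$ and $a\ge0$, define
$$
T_\infty(u)=p_*\int u^2,\qquad S_\infty(u)=\inf_{f\in H^s}\big\{T_\infty(u-f)+a^{-1}|f|_s^2\big\},\tag{16}
$$
with $S_\infty=T_\infty$ if $a=0$.

**Lemma 11.** *Suppose that $h\to0$, $a_n\to a$, and that finite measures $\mu_n$ converge vaguely to $p_*dx$. Define $T_n$ and $S_n$ from $\mu_n$ by (6). Then $T_n\to T_\infty$ and $S_n\to S_\infty$ in trace norm on $W$.*

**Proof.** Fix $u\in W$. Clearly $T_n(u)\to T_\infty(u)$. Testing (6) with $f\in C_c^\infty$, or with $f=0$ if $a=0$, gives $\limsup S_n(u)\le S_\infty(u)$.

For the converse, pass to a subsequence that attains $\liminf S_n(u)$. Let $f_n$ be the minimizers in (6), with $f_n=0$ if $a_n=0$. Both $T_n(f_n)$ and $|f_n|_s^2\le a_nT_n(u)$ are bounded. By (13), a further subsequence converges locally uniformly to some $f$. Vague convergence gives $T_\infty(u-f)\le\liminf T_n(u-f_n)$, so $f\in L^2$.

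For $f\in L^2$ and an integer $j>s$, Plancherel's theorem gives $|f|_s^2=c\iint|\Delta_z^jf(x)|^2|z|^{-d-2s}dx\,dz$, where $\Delta^j_z$ is the $j$-th difference. Fatou's lemma now yields $|f|_s\le\liminf|f_n|_s$. If $a=0$, this forces $f=0$. In either case $S_n(u)\to S_\infty(u)$.

By polarization, the forms converge weakly. The function $x\mapsto\sup\{u(x)^2:u\in W,\ |u|_s\le1\}$ is continuous and compactly supported, so $\operatorname{tr}T_n\to\operatorname{tr}T_\infty$. Hence the trace of $T_n$ on the complement of a suitable finite-dimensional subspace is small for all large $n$. The same holds for $S_n\le T_n$. For positive operators, this and weak convergence imply convergence in trace norm. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 8

Fix an integer $L$, and let $R$ be a large multiple of $L$. In Steps 1–5, constants may depend on $L$ but not on $R$, $n$ or $Z$. The symbol $\eta$ denotes a quantity, independent of $n$ and $Z$, that tends to zero as $R\to\infty$. Inequalities hold for $n$ large, depending on $L$ and $R$.

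The unit tiling has $O(h^{-d})=o(n)$ cubes that meet $\Omega/h$. By Chernoff's bounds and (9), the following event has probability tending to one, and we work on it.

- Every unit cube has $\mu$-mass at most $M_n:=C(1+\log n/(nh^d))$.
- If $a>0$, every subcube of every unit cube inside $\Omega/h$ has $\mu$-mass at least $c$.

Note that $a_nM_n$ is bounded, and that it tends to zero if $a=0$.

**Step 1: Adding a sparse grid.** Tile space by cubes of side $N_0L$. Let $\Gamma$ consist of the points of $L\mathbb Z^d$ in those cubes that meet $\Omega/h$. It fills these cubes, and $|\Gamma|\le2|\Omega|(hL)^{-d}$.

By (12), $\sum_B\sup_Bu^2\le C\|u\|_h^2$ for $u\in V_\Gamma$, where the sum runs over the same cubes. Since $\mu$ has total mass $h^{-d}$, it follows that
$$
v_{V_\Gamma}\le C\text{ on }\Omega/h,\qquad\operatorname{tr}_{V_\Gamma}T\le Ch^{-d},\qquad T\le CM_n\|\cdot\|_h^2\text{ on }V_\Gamma .\tag{17}
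$$
In particular $\mathbb E[\|b\|^2_{V_\Gamma}\mid X]\le Ch^{-d}$, and $a_nT\le\Lambda\|\cdot\|_h^2$ on $V_\Gamma$ for a constant $\Lambda$. Taking $f=\Lambda u/(1+\Lambda)$ in (6) gives $a_nS\le(1-\delta)\|\cdot\|_h^2$ on $V_\Gamma$, with $\delta=1/(1+\Lambda)$.

Define $J_n^L$ like $J_n$, but with $\Gamma$ added free of charge to every rescaled set. By monotonicity,
$$
J_n^L\le J_n\le J_n^L+\varepsilon_L,\qquad\varepsilon_L:=2|\Omega|L^{-d}\sup\beta .\tag{18}
$$

**Step 2: Cutting off.** Let $U=\{x:\operatorname{dist}(x,\Omega^c)\ge1/R\}$. Choose $\zeta$ supported in the interior of $\Omega$ and equal to $1$ near $U$. Put $G=\|\cdot\|_h^2-a_nS$. We claim that, if $\chi$ is as in Lemma 9 with derivatives $O(R^{-1/2})$, then
$$
\|\chi u\|_h^2\le(1+\eta)\|u\|_h^2,\qquad G(\chi u)\le G(u)+\eta\|u\|_h^2\qquad(u\in V_\Gamma).\tag{19}
$$
By Step 1, $\|u\|_*\le C\|u\|_h$, so the first inequality follows from Lemma 9. If $a=0$, it implies the second, because $a_nS=o(1)\|\cdot\|_h^2$ on $V_\Gamma$.

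Let $a>0$ and $\|u\|_h=1$. Since $G$ is the form of $(I+A)^{-1}$,
$$
G(u)=\max_f\big\{2\langle u,f\rangle_h-\|f\|_h^2-a_nT(f)\big\}.
$$
Let $f$ be the maximizer for $\chi u$. Then $\|f\|_h^2+a_nT(f)=G(\chi u)\le C$. Summing (13) over the unit cubes inside $\Omega/h$ gives $\|f\|_*\le C$. Now use $\chi f$ as a competitor for $u$. Lemma 9 and $T(\chi f)\le T(f)$ give $G(u)\ge G(\chi u)-\eta$, which proves (19).

**Step 3: Restricting to cells.** Consider the cells $B_j=Rj+[0,R)^d$, $j\in\mathbb Z^d$, that meet $U/h$. They lie in $\{\zeta_h=1\}$. Let $Q_j=Rj+[\sqrt R,R-\sqrt R]^d$. Let $W_j$ consist of the functions in $V_\Gamma$ supported in $Q_j$. These spaces are translates of one space $W$ as in Appendix A.4.

For an arbitrary finite set $Z$ in rescaled coordinates, put
$$
V=V_{Z\cup\Gamma},\qquad V'=\bigoplus_j(W_j\cap V_Z)\subset V .
$$
Choose $0\le\chi\le1$ as in Step 2, supported in $\bigcup_jQ_j$ and equal to $1$ on each $Rj+[2\sqrt R,R-2\sqrt R]^d$. Then $\chi V\subset V'$ for every $Z$. Since $\partial\Omega$ has volume zero, $\mathbb E\mu\{\chi\ne1\}\le\eta h^{-d}$.

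By (19), $v_{V'}\ge v_V/(1+\eta)$ wherever $\chi=1$. Hence
$$
0\le\operatorname{tr}_VS-\operatorname{tr}_{V'}S\le\operatorname{tr}_VT-\operatorname{tr}_{V'}T\le C\big(\eta h^{-d}+\mu\{\chi\ne1\}\big).
$$
We have $s_i(V')\le s_i(V)$, and $\ell_{a_n}$ is $1/\delta$-Lipschitz on this range. So the sum of the $\ell_{a_n}(s_i)$ changes by at most a constant times the same bound.

For the supremum in (7), let $u$ be the maximizer in $V$. It satisfies $\|u\|_h\le\|b\|_{V_\Gamma}/\delta$. Define $b'(u)=b((1-\chi)u)$. Using $\chi u$ as a competitor in $V'$ and applying (19), the two suprema differ by at most
$$
C\big(\eta\|b\|_{V_\Gamma}^2+\|b\|_{V_\Gamma}\|b'\|_{V_\Gamma}\big).
$$
Because $S\le T$, we have $\mathbb E[\|b'\|^2_{V_\Gamma}\mid X]\le\int(1-\chi)^2v_{V_\Gamma}d\mu\le C\mu\{\chi\neq1\}$.

None of these bounds depends on $Z$. Thus $h^d\sup_Z|\Phi(V)-\Phi(V')|$ is bounded by a random variable of expectation at most $\eta$.

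**Step 4: Decoupling the cells.** Let $u=\sum_ju_j$ with $u_j\in W_j$. For any signs $\epsilon_j$, there is a $\chi$ as in Step 2 that equals $\epsilon_j$ on $Q_j$. Multiplication by $\chi$ exchanges $u$ and $\sum_j\epsilon_ju_j$. Apply (19) in both directions and average over the signs. This gives
$$
\Big|\|u\|_h^2-\sum_j\|u_j\|_h^2\Big|+\Big|G(u)-\sum_jG(u_j)\Big|\le\eta\|u\|_h^2 .
$$
By (11), $\sum_j|u_j|_s^2$ is therefore within a factor $1\pm\eta$ of $\|u\|_h^2$. Moreover, the form $S'(u)=\sum_jS(u_j)$ satisfies $\|a_nS-a_nS'\|_{\rm op}\le\eta$. In the new norm the $W_j$ are orthogonal, so $S$ and $S'$ have the same trace on $V'$. The form $T$ is exactly additive over cells.

Parts 2 and 3 of Lemma 10 now give, uniformly in $Z$,
$$
\Big|\Phi(V')-\sum_j\Phi_j(W_j\cap V_Z)\Big|\le\eta\big(h^{-d}+\|b\|_{V_\Gamma}^2\big).
$$
Here $\Phi_j$ is (7) on $(W_j,|\cdot|_s)$, formed with the restrictions of $T$, $S$ and $b$.

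Points outside $\bigcup_jQ_j$ do not affect $V'$, so the minimization splits over cells. Put
$$
Y_j=\inf_{Z\subset Q_j}\Big\{\Phi_j(W_j\cap V_Z)+\sum_{z\in Z}\beta(hz)\Big\}.
$$
We have shown that $|J_n^L-h^d\sum_jY_j|$ is bounded by a random variable of expectation at most $\eta$.

**Step 5: Averaging over cells.** Given $X$, the functional $b$ is a finite-dimensional Gaussian vector. By Lemma 10, Step 4 and the Cauchy–Schwarz inequality, $\sum_jY_j$ is a locally Lipschitz function of the restriction of $b$ to $V_\Gamma$, with gradient at most $C\|b\|_{V_\Gamma}$. The covariance of this restriction has operator norm at most $CM_n$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}\Big(h^d\sum_jY_j\Bigm|X\Big)\le CM_nh^d\to0 .
$$

To find the conditional mean, consider the problem that defines $Y_j$ on $W$ with the following data: the parameter $a$, the forms (16), a Gaussian functional of covariance $S_\infty$, and a constant price $\beta_*$. Let $R^d\varphi_{L,R}(a,p_*,\beta_*)$ be its expected value. The bounds of Step 1 also hold for (16). By Lemma 10, $|\varphi_{L,R}|\le C$ for bounded $p_*$.

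Let $x\in U$ be a continuity point of $\beta$, and let $B_j$ be the cell containing $x/h$. Since $nh^d\to\infty$, the translate of $\mu$ by $-Rj$ converges vaguely to $p(x)$ times Lebesgue measure, in probability. Lemma 11 applies along almost surely convergent subsequences.

Couple the Gaussian functionals as $S^{1/2}g$ and $S_\infty^{1/2}g$, with a common white noise $g$. The inequality of Powers and Størmer (1970) states that $\|S^{1/2}-S_\infty^{1/2}\|_{\rm HS}^2$ is at most the trace norm of $S-S_\infty$. Hence, by Lemma 10, $\Phi_j$ converges in conditional mean, uniformly in $Z$. The prices converge uniformly on the cell, and only sets of total price at most $2\sup_Z|\Phi_j|$ matter. Therefore
$$
R^{-d}\,\mathbb E[Y_j\mid X]\to\varphi_{L,R}(a,p(x),\beta(x)).
$$
We also have $|\mathbb E[Y_j\mid X]|\le C\mu(B_j)$, and $\mu(B_j)$ is bounded in $L^2$ for fixed $R$. We may thus integrate over $x$ and conclude that
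$$
h^d\sum_jY_j\to I_{L,R}:=\int_U\varphi_{L,R}(a,p(x),\beta(x))\,dx .
$$

**Step 6: Existence of the limit.** Combine (18) with Steps 4 and 5. For every $L$, every $\varepsilon\in(0,1/2)$ and all large $R$,
$$
\limsup_n\mathbb P\big(|J_n-I_{L,R}|>\varepsilon_L+\varepsilon\big)\le\varepsilon .
$$
Any two such numbers $I_{L,R}$ and $I_{L',R'}$ differ by at most $\varepsilon_L+\varepsilon_{L'}+2\varepsilon$. Hence $J_n$ converges to a constant $I$, and $\limsup_R|I_{L,R}-I|\le\varepsilon_L$.

Apply this to the uniform density on a cube of volume $1/p_*$, with a constant price $\beta_*$. Put $\omega(a,p_*,\beta_*)=p_*I$. Then
$$
\limsup_R|\varphi_{L,R}(a,p_*,\beta_*)-\omega(a,p_*,\beta_*)|\le2\beta_*L^{-d}.
$$
So $\omega$ depends neither on $\kappa$ nor on the sequences in (9). For general $p$ and $\beta$, the reverse Fatou lemma as $R\to\infty$, followed by $L\to\infty$, gives $I=\int_\Omega\omega(a,p(x),\beta(x))\,dx$.

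**Step 7: Scaling.** Put $w(a,\beta)=\omega(a,1,\beta)$. By (7) and (16), the cell objective with parameters $(a,p_*)$ has the law of $p_*$ times the objective with parameters $(ap_*,1)$. Hence $\omega(a,p_*,\beta)=p_*\,w(ap_*,\beta/p_*)$.

Next, replace $(h,a_n)$ by $(r^{1/(2s)}h,\,ra_n)$ for some $r>0$. Viewed on $\mathcal H_k$, the forms $T$ and $S$ are divided by $r$, and so is $\Phi$. The factor $h^d$ is multiplied by $r^\gamma$. Hence
$$
w(ra,\beta/r)=r^{\gamma-1}w(a,\beta).
$$
Taking $r=p_*$ gives $\omega(a,p_*,\beta)=p_*^\gamma w(a,\beta)$, which is the asserted limit. Taking $r=\beta$ gives (10).

**Step 8: Remaining properties of $w$.** The function $w(a,\cdot)$ inherits concavity and monotonicity from $J_n$. When $a_n=0$, the term multiplying $\vartheta$ in (7) vanishes, so $w(0,\cdot)$ does not depend on $\vartheta$.

Now let $p$ be uniform on the unit cube, and let $h=n^{-1/(2d)}$. Take $\Gamma$ with $L=1$ as a competitor. By (3) and (17), $\mathbb E\Phi(V_\Gamma)\le2\,\mathbb E\operatorname{tr}_{V_\Gamma}T\le Ch^{-d}$, with $C$ independent of $a$. Hence $w(\cdot,1)$ is bounded.

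If $a^{(i)}\to a$, let $a_n$ run through the $a^{(i)}$ so slowly that $J_n(1)-w(a_n,1)\to0$. Since also $J_n(1)\to w(a,1)$, the function $w(\cdot,1)$ is continuous.

Finally, let $a_n=0$. If the unit cube with index $j$ contains no point of $Z$, then $\psi_j\in V_Z$. By (14), $\|b\|_{V_Z}^2\ge c\sum b(\psi_j)^2$, where the sum runs over such cubes. Thus
$$
J_n(1)\ge h^d\sum_j\min\{1,c\,b(\psi_j)^2\},
$$
where $j$ now runs over all unit cubes inside $\Omega/h$. The right side is at most $1$. Its expectation has a positive limit, because $T(\psi_j)\to\int\psi^2$. Hence $w(0,1)>0$. By (10) and continuity, $w(a,\beta)>0$ for small $\beta$, and then for all $\beta$ by monotonicity. ∎

### B.2 Proof of Theorem 1

For $t>0$, define
$$
e(a,t)=\sup_{\beta>0}\{w(a,\beta)-\beta t\}.
$$
By Theorem 8, $w(a,\beta)/\beta^{1-\gamma}$ is bounded and tends to $w(0,1)>0$ as $a\beta\to0$. So the supremum is attained, and $0<e(a,t)\le Ct^{-2\nu/d}$. The function $e(a,\cdot)$ is convex, hence continuous and strictly decreasing. From (10) we also get
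$$
t^{2\nu/d}e(a,t)=e(at^{-1/\gamma},1)\to e(0,1)\qquad(t\to\infty).\tag{20}
$$

We claim that, under (9),
$$
\frac{h^dm}{I_p}\to t\in(0,\infty)\quad\Longrightarrow\quad\frac{h^d}{I_p}\inf_{|Z|\le m}\Phi(V_{Z/h})\to e(a,t).\tag{21}
$$
The lower bound follows from $h^d\inf_{|Z|\le m}\Phi\ge J_n(\beta)-\beta h^dm$ for constant $\beta$.

For the upper bound, fix $t'<t$, and let $\beta_0$ attain the supremum in $e(a,t')$. Choose $\beta_1<\beta_0<\beta_2$ at which $w(a,\cdot)$ is differentiable. Its derivatives there satisfy $t_1\ge t'\ge t_2$. Choose complementary half-spaces $H_1,H_2$ with $\pi(H_1)t_1+\pi(H_2)t_2=t'$, and let $\beta=\beta_i$ on $H_i$.

Let $Z_n$ attain $J_n(\beta)$ up to $o(1)$. For small $\varepsilon>0$,
$$
J_n(\beta\pm\varepsilon1_{H_i})\le J_n(\beta)\pm\varepsilon h^d|Z_n\cap H_i|+o(1).
$$
Apply Theorem 8 and let $\varepsilon\to0$. This gives $h^d|Z_n\cap H_i|/I_p\to\pi(H_i)t_i$. Hence $|Z_n|\le m$ with probability tending to one, and
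$$
\frac{h^d}{I_p}\Phi(V_{Z_n/h})\to\sum_i\pi(H_i)\big(w(a,\beta_i)-\beta_it_i\big).
$$
The right side tends to $e(a,t')$ as $\beta_1,\beta_2\to\beta_0$. Letting $t'\uparrow t$ proves (21).

Put $a_*=c_*^{-1/\gamma}$, so that $D_n=(a_n/a_*)^\gamma I_ph^{-d}$ by (4). Define $\Psi$ and $\Psi_0$ as $\frac12a_*e(a_*,\cdot)$ for $\vartheta=1$ and $\vartheta=0$, respectively. Let $K_{\nu,d}=\frac12a_*e(0,1)$, which does not depend on $\vartheta$. The last claim of the theorem is then (20).

For the main claim we may pass to subsequences, so there are two cases.

- If $m/D_n\to t<\infty$, take $h^d=I_p/D_n$. Then $a_n=a_*$. By (8) and (21), the optimal value divided by $D_n$ tends to $\frac12a_*e(a_*,t)$.
- If $m/D_n\to\infty$, take $h^d=I_p/m$. Then $a_n=a_*(D_n/m)^{1/\gamma}\to0$. By (8) and (21), the optimal value is asymptotic to
$$
\tfrac12a_nm\,e(0,1)=K_{\nu,d}\,D_n(D_n/m)^{2\nu/d}.\tag{22}
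$$

In both cases (9) holds. Indeed, $nh^d\to\infty$ because $D_n$ and $m$ are $o(n)$. Also $a_n/(nh^d)=h^{2\nu}/\sigma^2$ and $h=O(n^{-1/(2s)})$. ∎

### B.3 Proof of Theorem 3

Let $t=\infty$. Then $\mathcal N_m^*/\mathrm{KL}_m^*\to1$ by Theorem 1. Part 2 follows from
$$
\mathcal N_m^*\le\mathcal N(Z_n)\le\mathcal N(Z_n)+\mathcal C(Z_n)=\mathrm{KL}(Z_n).
$$

For part 3, first note that $\hat d:=\operatorname{tr}\hat A\le|Z|+\operatorname{tr}(\Pi A\Pi)$ for every $Z$. The grid with $h^d=I_p/D_n$ and $L=1$ gives $\hat d=O(D_n)$, by (17).

Now take $h^d=I_p/m$, fix $L$, and form $q_{XX}$ with $Z=h\Gamma$. Put $\theta_n=\|k_{XX}-q_{XX}\|_{\rm op}/\sigma^2$. By (17), with probability tending to one,
$$
\theta_n(1+\hat d)\le Ca_n\Big(1+\frac{m\log n}n\Big)D_n=o(a_nm).\tag{23}
$$
Concavity of $\log\det$ gives
$$
2\mathcal C(h\Gamma)\le\operatorname{tr}\big[\big(\sigma^{-2}I-(k_{XX}+\sigma^2I)^{-1}\big)(k_{XX}-q_{XX})\big]\le\theta_n\hat d .
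$$
By (22) and (23), $\mathcal C(h\Gamma)/\mathrm{KL}_m^*\to0$. This remains true if $L\to\infty$ slowly enough, and then $\Gamma_n=h\Gamma$ has $o(m)$ points. Part 3 follows from Theorem 1 and
$$
\mathrm{KL}^*_{m+|\Gamma_n|}\le\mathrm{KL}(Z_n\cup\Gamma_n)\le\mathcal N(Z_n)+\mathcal C(\Gamma_n).
$$

It remains to treat $t<\infty$. Let $\lambda_i$ be the eigenvalues of $\Pi A\Pi$. The ratio of determinants in (2) is at most $\det(I+(k_{XX}-q_{XX})/\sigma^2)$, so
$$
2\mathcal C(Z)\ge\sum_i\big(\lambda_i-\log(1+\lambda_i)\big).
$$
Take $h^d=c_0/m$, with $c_0$ so small that $\Omega/h$ contains $2m$ cubes of the unit tiling. Then $a_n$ converges to a positive multiple of $t^{-1/\gamma}$.

For every $Z$ with $|Z|\le m$, at least $m$ of these cubes contain no point of $Z/h$. On the span of their functions $\psi_j$ we have $T\ge c\|\cdot\|_h^2$, by (14) and the event of Appendix B.1. So at least $m$ of the $\lambda_i$ exceed $ct^{-1/\gamma}$. Since $\mathrm{KL}_m^*\ge\mathcal N_m^*+\inf_{|Z|\le m}\mathcal C(Z)$, we obtain
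$$
\Psi(t)-\Psi_0(t)\ge\frac t2\Big(ct^{-1/\gamma}-\log(1+ct^{-1/\gamma})\Big)>0,\tag{24}
$$
with $c$ independent of $t$. ∎

### B.4 Proof of Theorem 4

Choose $h$ as in the two cases of Appendix B.2. The parameters $(a,t)$ in (21) are then $(a_*,t)$ and $(0,1)$, respectively. By (20), $e(0,\cdot)$ is strictly convex. So in both cases $e(a,\cdot)$ is not affine on any neighbourhood of $t$.

Let $\beta_0$ attain the supremum in $e(a,t)$. Let $t_-\le t\le t_+$ be the right and left derivatives of $w(a,\cdot)$ at $\beta_0$. Since $e(a,\cdot)$ is affine between $t_-$ and $t_+$, we have $t=t_-$ or $t=t_+$.

Put $\pi_n=m^{-1}\sum_{z\in Z_n}\delta_z$, and let $0\le g\le1$ be continuous. Using $Z_n$ as a competitor gives, for small $\varepsilon>0$,
$$
\frac{J_n(\beta_0\pm\varepsilon g)}{I_p}\le e(a,t)+\beta_0t\pm\varepsilon t\int g\,d\pi_n+o_P(1).
$$
The left side tends to $\int w(a,\beta_0\pm\varepsilon g)\,d\pi$, and $e(a,t)+\beta_0t=w(a,\beta_0)$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields
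$$
t_-\int g\,d\pi-o_P(1)\le t\int g\,d\pi_n\le t_+\int g\,d\pi+o_P(1).
$$
The total mass of $\pi_n$ tends to $1$, by (21) and the strict monotonicity of $e(a,\cdot)$. Apply the inequality in which $t_\pm=t$ to both $g$ and $1-g$. This proves part 1.

For part 2, take $h^d=I_p/D_n$ and $\beta_0=2\beta/a_*$. By (8), $Z_n$ attains $J_n(\beta_0)$ up to $o_P(1)$. The concave function $w(a_*,\cdot)$ is differentiable outside a countable set. At a point of differentiability, the same perturbation gives
$$
D_n^{-1}\sum_{z\in Z_n}g(z)\to\partial_\beta w(a_*,\beta_0)\int g\,d\pi .
$$
By (24), $\Psi(t)\to\infty$ as $t\to0$. So $w(a_*,\cdot)$ is unbounded, and its derivative is positive. ∎

### B.5 Proof of Theorem 5

Take $h^d=I_p/m$ and put $e_0=e(0,1)$. For $Z$ in rescaled coordinates, $\operatorname{tr}(k_{XX}-q_{XX})/\sigma^2=a_n\operatorname{tr}_{V_Z}T$. By (22), it suffices to show that, with probability tending to one,
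$$
(e_0+c)m\le\inf_{|Z|\le m}\operatorname{tr}_{V_Z}T\le Cm .
$$
The upper bound is (17), for a fixed $L$ with $|\Gamma|\le m$.

For the lower bound, let $b$ be an auxiliary Gaussian functional with covariance $T$. Choose $\beta$ with $w(0,\beta)=e_0+\beta$, and put
$$
E=\inf_{Z'}\big\{\|b\|_{V_{Z'}}^2+\beta|Z'|\big\}.
$$
Theorem 8, with its parameter $a_n$ set to zero, gives $E/m\to e_0+\beta$. Since $E\ge0$, we have $\mathbb E[E\mid X]\ge(e_0+\beta-o_P(1))m$.

It therefore suffices to prove the following on an event that depends only on $X$ and has probability tending to one. For every $Z$ with $|Z|\le m$ and $\operatorname{tr}_{V_Z}T\le(e_0+1)m$,
$$
\mathbb E[E\mid X]\le\operatorname{tr}_{V_Z}T+\beta m-cm .\tag{25}
$$
We do so by adding points to $Z$ where the noise is unusually large.

Consider the $M\ge cm\rho^{-d}$ cubes of the tiling of side $\rho$ that lie inside $\Omega/h$. Divide each into fine cubes whose side $\varepsilon$ divides $\rho/(3N_0)$. Call a cube *typical* if each of its fine cubes has $\mu$-mass at least $\frac12\varepsilon^d\min_\Omega p$. Since $nh^d\to\infty$, for fixed $\rho$ and $\varepsilon$ at most $M/4$ cubes are atypical, with probability tending to one.

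A typical cube that $Z$ does not fill has an empty subcube. By (15), the middle third of that subcube contributes at least $c\rho^{2\nu+d}$ to $\operatorname{tr}_{V_Z}T$, with $c$ independent of $\rho$ and $\varepsilon$. Fix $\rho$ so large that there are at most $M/4$ such cubes. In addition, at most $M/4$ cubes contain more than $4m/M$ points of $Z$.

At least $M/4$ cubes $B$ remain. Each is typical and filled, and contains a point $x_B$ at distance at least $c$ from $Z$. By (12),
$$
\sum_Bu(x_B)^2\le C_0\|u\|_h^2\qquad(u\in V_Z).\tag{26}
$$
Let $u_B\in V_Z$ represent evaluation at $x_B$. By (15) and (26), $u_B(x_B)=\|u_B\|_h^2$ lies in $[c,C_0]$. By (12), $\|u_B\|_{C^\alpha(B)}\le C$. These constants do not depend on $\varepsilon$. We can thus fix $\varepsilon$ so that $u_B\ge c/2$ on the fine cube containing $x_B$. Then the variance $T(u_B)$ of $b(u_B)$ is bounded below by a positive constant.

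Let $Z'$ be $Z$ together with those $x_B$ for which $b(u_B)^2>C_0\beta$. Let $u$ represent $b$ on $V_Z\ominus V_{Z'}$. Then $\|u\|_h^2=\|b\|_{V_Z}^2-\|b\|^2_{V_{Z'}}$, and $u(x_B)=b(u_B)$ at each added point. By (26),
$$
E\le\|b\|_{V_{Z'}}^2+\beta|Z'|\le\|b\|_{V_Z}^2+\beta m-\sum_B\Big(\frac{b(u_B)^2}{C_0}-\beta\Big)_+ .
$$
Each summand has conditional expectation bounded below by a positive constant, and $\mathbb E[\|b\|_{V_Z}^2\mid X]=\operatorname{tr}_{V_Z}T$. This proves (25). ∎

### B.6 Proof of Proposition 6

Take $h^d=I_p/m$ and fix $L$. Write $y=(f_0)_X+\epsilon$, and let $y'=F_X+\epsilon$ with an independent $F\sim GP(0,k)$. Then $y'$ follows (1). We display the dependence of $\mathcal N$ on the outputs.

For $Z=h\Gamma$, we have $k_{XX}+\sigma^2I\preceq(1+\theta_n)(q_{XX}+\sigma^2I)$. Hence
$$
2\mathcal N(h\Gamma;v)\le\theta_n\,v^\top(k_{XX}+\sigma^2I)^{-1}v\qquad(v\in\mathbb R^n).
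$$
The quadratic form on the right has conditional mean $\hat d$ at $v=F_X$. It is at most $\|f_0\|_{\mathcal H_k}^2$ at $v=(f_0)_X$. By (23), $\mathcal N(h\Gamma;y-y')=o_P(a_nm)$. By (3) and (17), $\mathcal N(h\Gamma;y')=O_P(a_nm)$.

The function $\mathcal N(Z;\cdot)^{1/2}$ is a seminorm that does not increase when points are added. Therefore
$$
\sup_{Z\supset h\Gamma}|\mathcal N(Z;y)-\mathcal N(Z;y')|=o_P(a_nm).
$$
The term $\mathcal C$ does not depend on the outputs. So replacing $y'$ by $y$ changes $J_n^L$ by $o_P(1)$, for every $L$. By (18), the limit in Theorem 8 holds for $y$ as well. For $t=\infty$, Appendices B.2–B.5 use the law of the outputs only through that limit. ∎

## References

F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

M. Bauer, M. van der Wilk and C. E. Rasmussen. Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*, 2016.

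D. R. Burt, C. E. Rasmussen and M. van der Wilk. Convergence of sparse variational inference in Gaussian processes regression. *JMLR*, 21(131), 2020.

G. Buttazzo, F. Santambrogio and N. Varchon. Asymptotics of an optimal compliance-location problem. *ESAIM: COCV*, 12, 2006.

Y. Chen and Y. Yang. Fast statistical leverage score approximation in kernel ridge regression. *AISTATS*, 2021.

J. Creutzig, T. Müller-Gronbach and K. Ritter. Free-knot spline approximation of stochastic processes. *Journal of Complexity*, 23, 2007.

G. Dal Maso and L. Modica. Nonlinear stochastic homogenization and ergodic theory. *J. Reine Angew. Math.*, 368, 1986.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Mathematics of Computation*, 34, 1980.

A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

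A. G. de G. Matthews, J. Hensman, R. Turner and Z. Ghahramani. On sparse variational methods and the Kullback–Leibler divergence between stochastic processes. *AISTATS*, 2016.

D. Nieman, B. Szabó and H. van Zanten. Contraction rates for sparse variational approximations in Gaussian process regression. *JMLR*, 23(205), 2022.

E. Pauwels, F. Bach and J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

K. Ritter. *Average-Case Analysis of Numerical Problems*. Springer, 2000.

A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nyström computational regularization. *NeurIPS*, 2015.

J. Sacks and D. Ylvisaker. Designs for regression problems with correlated errors. *Annals of Mathematical Statistics*, 37, 1966.

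L. Schaub and P. Zaspel. Variational free energy pivot selection for pivoted Cholesky. arXiv:2606.01821, 2026.

A. J. Smola and P. Bartlett. Sparse greedy Gaussian process regression. *NeurIPS*, 2001.

*Spectral and directional approximation in sparse variational Gaussian processes*. arXiv:2612.24419, 2026.

M. Titsias. Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*, 2009.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the AMS*, 109, 1963.

V. Wild, M. Kanagawa and D. Sejdinovic. Connections and equivalences between the Nyström method and sparse variational Gaussian processes. arXiv:2106.01121, 2021.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. *NeurIPS*, 2001.

P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28, 1982.
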